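# The Collapse of Generalized Integrated Gradients in Rank Space: Why large ensembles can give every applicant the same reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Integrated Gradients (GIG) (Merrill et al., 2019) was designed to explain a model's score after it has been converted to a rank. We ask what this conversion does when the model has many features, and show that it can erase the applicant from the explanation. For sums of small trees or networks whose mean score drifts strongly along the line between two applicants, each group of features receives a fixed share of the rank difference, the same for nearly every pair. The shares are explicit and reflect curvature rather than importance: a group carrying a vanishing fraction of the variance can receive all the credit. We obtain the optimal rate and prove a converse for bounded drift. For trees on independent features, we show that re-encoding the inputs prevents the collapse.

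## 1. Introduction

A lender who approves a fixed fraction of applications acts on each applicant's rank. Merrill et al. (2019) argue that the rank, rather than the raw *margin* produced by the model, is therefore the quantity to explain. Their method, GIG, extends Integrated Gradients (IG) (Sundararajan et al., 2017) to compositions of trees and smooth functions, and they apply it to the margin passed through a smoothed empirical distribution function (ECDF). Their experiments show that this step reorders the credits. They also report that underwriting models commonly have hundreds or thousands of inputs.

In this paper we ask how much a rank-space explanation of such a large model says about the two people being compared. Let $f$ be the margin, $F$ the rank transform, and $s,e$ two independent applicants. Let $B$ be a group of features, such as those reported under one reason code. Under conditions stated below, we prove that

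$$
\text{credit given to }B\;\approx\;\theta_B\,\bigl(F(f(e))-F(f(s))\bigr),
$$

where **the number $\theta_B$ does not depend on $s$ or $e$**. We call this *collapse*. For independent standard normal features,

$$
\theta_B=\frac{\sum_{j\in B}\mathbb E\,\partial_j^2f}{\sum_{j=1}^n\mathbb E\,\partial_j^2f},
$$

with derivatives taken in the sense of distributions. Collapse occurs even for additive models, whose margin-space explanations are uncontroversial. It also affects ordinary IG applied to a logistic output.

## 2. Background

### 2.1 Credit assignment along a segment

The population has a density on $\mathbb R^n$, and $x,s,e$ are independent draws from it. Put $v=e-s$ and $\gamma(t)=s+tv$ for $0\le t\le1$.

A function is *piecewise smooth* if there are finitely many hyperplanes $\{x_j=a\}$ such that, on each half-open cell they determine, it agrees with a $C^1$ function on $\mathbb R^n$. Almost surely the segment is *generic*: its endpoints avoid these hyperplanes and it crosses them one at a time. We therefore do not need GIG's rules for corners and endpoints.

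**Definition 1 (GIG on a generic segment).** For piecewise smooth $h$, define a signed measure on $(0,1)$ by

$$
dA^h_j(t)=v_j\,\partial_jh(\gamma(t))\,dt+\sum_u\bigl(h(\gamma(u+))-h(\gamma(u-))\bigr)\,\delta_u(dt),
$$

where $u$ runs over the times at which $\gamma$ crosses a hyperplane normal to axis $j$. The credit $\Xi_j(h)$ is its total signed mass. We write $A^h_B=\sum_{j\in B}A^h_j$ and $\Xi_B=\sum_{j\in B}\Xi_j$.

The measures $A_j^h$ sum to $d(h\circ\gamma)$, so the credits sum to $h(e)-h(s)$. For trees, the axioms leave no alternative to this definition. We recall the simple case of the uniqueness statement of Merrill et al. that is relevant here.

**Proposition 2 (The axioms force GIG).** *Suppose a rule on piecewise constant functions is linear, gives credits summing to $h(e)-h(s)$, gives nothing to unused variables, and treats two functions alike whenever they agree near the closed segment. Then it equals $\Xi$ on generic segments.*

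**Proof.** Near a generic segment, $h$ equals a constant plus one single-variable step function for each crossing. The first three properties determine the credits of this sum. ∎

Our results for tree ensembles thus apply to every rule with these four properties.

### 2.2 From margin space to rank space

Fix $K\ge1$ and put $\omega(y)=1/(1+y^2)$. Unless we say otherwise, $C$ denotes a constant depending only on $K$.

**Definition 3 (Link).** A *link* is a distribution function $F$ with a $C^1$ density $\varphi$ such that $\varphi+|\varphi'|\le K\omega$.

For suitable $K$, this includes the normal distribution function $\Phi$, the logistic function, and an ECDF smoothed by a Gaussian kernel. We regard the link as fixed once the model is trained. Piecewise linear ECDFs, which Merrill et al. use, are treated in Section 5.4.

Write $X(t)=f(\gamma(t))$, $A_B=A_B^f$ and $\Delta=F(X(1))-F(X(0))$. The chain rule gives

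$$
\Xi_B(F\circ f)=\int\bar\varphi\,dA_B,\qquad
\bar\varphi(t)=\int_0^1\varphi\bigl((1-u)X(t-)+uX(t+)\bigr)\,du. \tag{1}
$$

## 3. A troubling credit assignment problem

Take $2N$ independent standard normal features. For $0\le a\le1$, let $\chi_a$ be the indicator of $(a,\infty)$, standardized to have mean zero and variance one under the normal law. For $0<\varepsilon<1$, consider the sum of decision stumps

$$
f(x)=\sqrt{\frac{1-\varepsilon^2}{N}}\sum_{j\le N}\chi_0(x_j)+\frac{\varepsilon}{\sqrt N}\sum_{j>N}\chi_1(x_j). \tag{2}
$$

The margin is asymptotically standard normal, so $\Phi\circ f$ is asymptotically the rank. In margin space, GIG gives each half of the features the change in its own sum. These two credits have variances $2(1-\varepsilon^2)$ and $2\varepsilon^2$.

In rank space, we shall prove that

$$
\mathbb E\,\bigl|\Xi_{\{1,\dots,N\}}(\Phi\circ f)\bigr|\le C(\varepsilon^2N)^{-1/4}. \tag{3}
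$$

Take $\varepsilon=N^{-1/4}$. Deleting the second sum changes a typical applicant's rank by $o(1)$. Nevertheless, GIG assigns asymptotically the whole rank difference to that sum, and none to the features that determine the rank.

## 4. Intuitive description of the collapse

A point between two applicants is less dispersed than a real applicant. This slightly biases the output of a nonlinear submodel. Suppose the margin is a sum of $T$ independent terms of size $T^{-1/2}$. Their fluctuations add up to order one, but their biases can add up to order $\sqrt T$.

The margin then leaves the range of real scores in time of order $T^{-1/2}$, and returns just before the end of the path. In between, $F$ is nearly flat and little credit accrues. During the two short passages, each group's contribution is dominated by its bias, so credit is divided in the ratio of the biases. This ratio is a property of the population, and it is the same at both ends.

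A proof must handle two complications. The fluctuations of a tree ensemble can have total variation as large as that of the bias, and they are correlated with the weight $\bar\varphi$ in (1). Also, the mean margin may pass through the range of real scores at intermediate times.

## 5. The collapse theorem

We first specify the models and the quantity that controls the collapse.

**Definition 4 (Regular ensemble).** A margin $f=\sum_{b=1}^Th_b$ is a *regular ensemble*, with parameters $w>0$ and $1\le D\le T$, if it has the following properties.

- **Small submodels.** Each $h_b$ reads at most $K$ features and is piecewise smooth with at most $K$ hyperplanes. It satisfies $\mathbb Eh_b(x)=0$ and $|h_b|\le w$, and $|\nabla h_b|\le w$ off the hyperplanes.
- **Regular marginals.** The $k$ features read by $h_b$ have a $C^1$ joint density $p_b$ with $p_b(y)+|\nabla p_b(y)|\le K(1+|y|)^{-k-3}$.
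- **Local dependence.** There are sets $\mathcal N(b)\ni b$ of size at most $D$, with $c\in\mathcal N(b)$ if and only if $b\in\mathcal N(c)$. The features read by $h_b$ are independent of the collection of all features read by submodels outside $\mathcal N(b)$.
- **Scale.** $TDw^2\le K$.

Submodels may be trees, smooth networks, or smooth functions of both, and they may share features. The last two properties give $\operatorname{Var}X(t)\le K$.

**Definition 5 (Drift).** The *drift* is $m(t)=\mathbb EX(t)$, and the drift of $B$ is $m_B(t)=\mathbb EA_B((0,t])$. Let $Z$ be the zero set of $m$, which contains $0$ and $1$. Put

$$
\kappa=\inf_{t\notin Z}\frac{|m(t)|}{\operatorname{dist}(t,Z)},\qquad
\Lambda=\operatorname{Lip}(m')+\operatorname{Lip}(m_B'),
$$

with $\kappa=0$ if $Z$ is infinite.

Lemma 7 will show that these derivatives exist and that $\Lambda\le CTw$. Thus $\kappa>0$ exactly when all zeros of $m$ are simple.

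Finally, let $\mu_j=\mathbb Ex_j$ and

$$
\beta_j=\sum_{b\text{ reading }j}\int(\mu_j-y_j)\,p_b(y)\,\partial_jh_b(dy),
$$

where $\partial_jh_b$ is the distributional derivative. For smooth $f$ this is $\mathbb E[(\mu_j-x_j)\partial_jf(x)]$. A stump with jump $J$ at $x_j=a$ contributes $J(\mu_j-a)$ times the density of $x_j$ at $a$. For independent standard normal features, integration by parts gives $\beta_j=-\mathbb E\,\partial_j^2f$.

**Theorem 6 (Collapse).** *Let $f$ be a regular ensemble with $\kappa>0$, let $F$ be a link, and let $B$ be any group of features. Then*

$$
\mathbb E\,\bigl|\Xi_B(F\circ f)-\theta_B\Delta\bigr|\le C\Bigl(\frac\Lambda\kappa\Bigr)^3\kappa^{-1/2},
\qquad
\theta_B=\frac{\sum_{j\in B}\beta_j}{\sum_{j}\beta_j}.
$$

*In particular, if $\kappa\ge c\sqrt T$ for a fixed $c>0$, the error is $O(T^{-1/4})$ uniformly in $B$.*

The shares do not depend on the link. By Jensen's inequality, the bound survives averaging over the reference applicant $s$. Conditioning on an event of probability $q$, such as "$s$ is approved and $e$ is declined", costs at most a factor $1/q$.

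The proof has three parts:

1. We compute the mean and bound the fluctuations of one submodel's credit (Lemma 7).
2. We replace the random measure $A_B$ in (1) by its mean (Lemma 9).
3. We evaluate the result near each zero of $m$ and show that the interior zeros cancel.

### 5.1 Credit for a single submodel

**Lemma 7.** *Let $V_b=\sum_j|A_j^{h_b}|$ be the sum of the total variation measures.*

*(a) For every Borel function $g\ge0$,*

$$
\mathbb E\int g\,dV_b\le Cw\int_0^1g\,dt,\qquad
\mathbb E\Bigl(\int g\,dV_b\Bigr)^2\le Cw^2\int_0^1g^2\,dt.
$$

*(b) For every group $B$, the function $m_B$ is $C^1$, with*

$$
\operatorname{Lip}(m_B')\le CTw,\qquad m_B'(1-t)=-m_B'(t),\qquad m_B'(0)=\sum_{j\in B}\beta_j.
$$

**Proof.** Exchanging $s$ and $e$ preserves their joint law, reverses time, and changes the sign of each credit measure. This gives the symmetry in (b) and lets us restrict the estimates to $t\le2/3$.

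Work in the $k$ coordinates read by $h_b$ and fix $e$. The equation $\gamma(t)=y$ means $s=(y-te)/(1-t)$. With this $s$ and $v=e-s$, put

$$
H_j(t,y,e)=v_j(1-t)^{-k}p_b(s).
$$

The conditional density of $\gamma(t)$ at $y$ is $(1-t)^{-k}p_b(s)$. For $y$ on a hyperplane $\{y_j=a\}$ not containing $e$, the map $(t,y)\mapsto s$ is injective with Jacobian $|v_j|(1-t)^{-k}$. Hence the time and place of crossing have density $|H_j|$. The jump along the path is $\operatorname{sign}(v_j)$ times the jump of $h_b$ in the direction of increasing $y_j$. Combining the smooth part and the jumps, the measure $\mathbb EA_j^{h_b}$ has density

$$
\mathbb E_e\int H_j(t,y,e)\,\partial_jh_b(dy). \tag{4}
$$

Since $\partial_ts=-v/(1-t)$ and $\partial_tv=v/(1-t)$, we have

$$
|H_j|+|\partial_tH_j|\le C(1+|e|)^2(1+|s|)^{-k-1}.
$$

The integral of the right side in $y$, over $\mathbb R^k$ or over any coordinate hyperplane, is at most $C(1+|e|)^2$. The decay of $p_b$ gives $\mathbb E|e|^2\le C$. It follows that (4) is $Cw$-Lipschitz in $t$, and that each crossing time has density at most $C$. Summing (4) over $j$ and $b$, and evaluating at $t=0$, completes (b).

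For (a), the smooth part of $V_b$ has density at most $Cw|v|$. The remainder consists of at most $K$ atoms of mass at most $2w$, located at the crossing times. The first bound follows directly and the second by Cauchy–Schwarz. ∎

Applying (a) to the indicator of an interval and using local dependence gives

$$
\operatorname{Var}\bigl(X(t)-X(u)\bigr)\le CDTw^2|t-u|\le C|t-u|. \tag{5}
$$

### 5.2 Replacing credit by drift

**Lemma 8.** *If $Y$ has mean $y$ and variance at most $K$, then $\mathbb E\omega(Y)\le C\omega(y)$ and $\mathbb E|F(Y)-F(y)|\le C\omega(y)$.*

**Proof.** If $|Y-y|\le|y|/2$, then $\omega\le4\omega(y)$ between $y$ and $Y$, and so $|F(Y)-F(y)|\le4K\omega(y)|Y-y|$. The complementary event has probability at most $C\omega(y)$ by Chebyshev's inequality, and on it both quantities are at most one. ∎

Put $\tau=\int_0^1\omega(m(t))\,dt\le1$. It measures how long the path spends in the range of real scores.

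**Lemma 9.** *For every group $B$ and deterministic Borel function $g$ with $|g|\le1$,*

$$
\mathbb E\,\Bigl|\int g\,\bar\varphi\,dA_B-\int_0^1g\,\varphi(X)\,m_B'\,dt\Bigr|\le C\sqrt\tau .
$$

**Proof.** Write $A^b=A_B^{h_b}$ and $W^b=A^b-\mathbb EA^b$. Let $X^b$ be $X$ with the submodels in $\mathcal N(b)$ omitted. Let $\mathcal F_b$ be the $\sigma$-field generated by the coordinates of $s,e$ read by the remaining submodels. Then $X^b$ is $\mathcal F_b$-measurable, while $A^b$ and $V_b$ are independent of $\mathcal F_b$.

We have $|X-X^b|\le wD\le\sqrt K$. A bounded shift changes $\omega$ by a bounded factor. Lemma 8 and Definition 3 therefore give

$$
\int_0^1\mathbb E\omega(X^b)\,dt\le C\tau,\qquad
|\varphi(y+u)-\varphi(y)|\le CwD\,\omega(y)\quad\text{for }|u|\le wD. \tag{6}
$$

*Decoupling.* At an atom of $V_b$, the path crosses a threshold of a single feature read by $h_b$. Every submodel that jumps then reads this feature, and so belongs to $\mathcal N(b)$. Consequently, for $V_b$-almost every $t$, the number $\bar\varphi(t)$ is an average of values of $\varphi$ at points within $wD$ of $X^b(t)$. By (6), independence and Lemma 7(a),

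$$
\mathbb E\int|\bar\varphi-\varphi(X^b)|\,dV_b\le Cw^2D\tau .
$$

Since $\mathbb EA^b$ has density at most $Cw$ in absolute value, replacing $\varphi(X)$ by $\varphi(X^b)$ in an integral against $\mathbb EA^b$ costs no more. Summing over $b$, the expression in the lemma is within $C\tau$ in $L^1$ of

$$
\sum_bS_b,\qquad S_b=\int g\,\varphi(X^b)\,dW^b .
$$

*Cancellation.* For any bounded $\mathcal F_b$-measurable process $\psi$, Lemma 7(a) gives

$$
\mathbb E\Bigl[\int\psi\,dW^b\Bigm|\mathcal F_b\Bigr]=0,\qquad
\mathbb E\Bigl(\int\psi\,dW^b\Bigr)^2\le Cw^2\int_0^1\mathbb E\psi^2\,dt. \tag{7}
$$

Thus $\mathbb ES_b^2\le Cw^2\tau$. The pairs $(b,c)$ with $c\in\mathcal N(b)$ contribute at most $CTDw^2\tau$ to $\mathbb E(\sum_bS_b)^2$.

Now fix $c\notin\mathcal N(b)$. Define $S_b'$ and $S_c'$ like $S_b$ and $S_c$, but omitting all of $\mathcal N(b)\cup\mathcal N(c)$ from the argument of $\varphi$. Then $S_b'$ is $\mathcal F_c$-measurable, so (7) gives $\mathbb ES_b'S_c=\mathbb ES_b'S_c'=0$. Likewise $\mathbb ES_bS_c'=0$. By (6), (7) and Cauchy–Schwarz,

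$$
|\mathbb ES_bS_c|=\bigl|\mathbb E(S_b-S_b')(S_c-S_c')\bigr|\le Cw^2(wD)^2\tau .
$$

Altogether,

$$
\mathbb E\Bigl(\sum_bS_b\Bigr)^2\le C\bigl(TDw^2+(TDw^2)^2\bigr)\tau\le C\tau.
$$

Since $\tau\le\sqrt\tau$, the lemma follows. ∎

### 5.3 Credit near the zeros of the drift

**Proof of Theorem 6.** Put $\rho=\Lambda/\kappa$. Both $m'$ and $m_B'$ vanish at $1/2$, so both are bounded by $\Lambda/2$ in absolute value. At every $z\in Z$ we have $|m'(z)|\ge\kappa$, and hence $\rho\ge2$. By Rolle's theorem, consecutive zeros are at least $2/\rho$ apart. Therefore

$$
|Z|\le\rho,\qquad \tau\le\pi\rho/\kappa .
$$

Cut $[0,1]$ at the midpoints between consecutive zeros. On the piece containing $z\in Z$, define

$$
\vartheta(t)=m_B'(z)/m'(z).
$$

Then $|\vartheta|\le\rho$. By Lemma 7(b), $\vartheta(1-t)=\vartheta(t)$ away from the cuts, and $\vartheta=\theta_B$ on the first and last pieces.

Apply Lemma 9 to $B$ with $g=1$, and to the set of all features with $g=\vartheta/\rho$. This gives

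$$
\Xi_B(F\circ f)=\int\vartheta\,\bar\varphi\,dX+\int_0^1\varphi(X)\,(m_B'-\vartheta m')\,dt+\mathcal E,
\qquad \mathbb E|\mathcal E|\le C\rho^{3/2}\kappa^{-1/2}. \tag{8}
$$

The function $m_B'-\vartheta m'$ vanishes on $Z$ and is $\rho\Lambda$-Lipschitz on each piece. By Lemma 8 and the inequality $\omega(y)\le|y|^{-3/2}$, the second integral in (8) has $L^1$ norm at most

$$
C|Z|\rho\Lambda\int_0^1u\,\omega(\kappa u)\,du\le C\rho^3\kappa^{-1/2}.
$$

In the first integral, $\bar\varphi\,dX=d(F\circ X)$. Let $J_t$ be the jump of $\vartheta$ at a cut $t$. Almost surely $X$ is continuous at every cut, so summation by parts gives

$$
\int\vartheta\,\bar\varphi\,dX=\theta_B\Delta-\sum_{\text{cuts }t}J_t\,F(X(t)).
$$

The cuts are symmetric about $1/2$, with $J_{1-t}=-J_t$ and $m(1-t)=m(t)$. Hence $\sum_tJ_tF(m(t))=0$. At each cut, $|m(t)|\ge\kappa/\rho$. Lemma 8 and the inequality $\omega(y)\le|y|^{-1/2}$ now give

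$$
\mathbb E\Bigl|\sum_tJ_tF(X(t))\Bigr|\le C\rho^2\,\omega(\kappa/\rho)\le C\rho^{5/2}\kappa^{-1/2}.
$$

Adding the three errors proves the theorem. ∎

### 5.4 Piecewise linear ECDFs

For piecewise linear $F$, we read (1) with $\varphi$ equal to the right derivative.

**Corollary 10.** *Let $F$ be a continuous, piecewise linear distribution function with finitely many knots. For any sequence of regular ensembles and groups with fixed $K$, with $\kappa\ge Tw/K$ and $\kappa\to\infty$,*

$$
\mathbb E|\Xi_B(F\circ f)-\theta_B\Delta|\to0.
$$

**Proof.** Here $C$ may also depend on $F$. The hypotheses imply $\rho\le C$ and $wD\le K/(Tw)\to0$.

Let $Q$ be the set of knots. For $0<\eta<1$, let $F_\eta$ be the convolution of $F$ with a smooth probability density supported in $[-\eta,\eta]$. Theorem 6, with a larger constant, gives the conclusion for each fixed $F_\eta$. Moreover $|F-F_\eta|\le C\eta$, and the two derivatives are bounded by $C$ and agree farther than $\eta$ from $Q$. Once $2wD\le\eta$, the decoupling argument of Lemma 9 gives

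$$
\mathbb E|\Xi_B(F\circ f)-\Xi_B(F_\eta\circ f)|
\le C\kappa\int_0^1\mathbb P\bigl(\operatorname{dist}(X(t),Q)\le2\eta\bigr)\,dt. \tag{9}
$$

Fix $R>1$. By Lemma 8, times farther than $R/\kappa$ from $Z$ contribute at most $C/R$ to (9).

The remaining times have total length at most $CR/\kappa$. For $z\in Z$ and $|t-z|\le R/\kappa$, inequality (5) and the bound $\Lambda\le C\kappa$ show that

$$
X(t)-X(z)-m'(z)(t-z)\to0
$$

in $L^2$, uniformly in $t$ and $z$. The affine function $X(z)+m'(z)(t-z)$ spends time at most $C\eta/\kappa$ within $3\eta$ of $Q$. The upper limit of (9) is therefore at most $C\eta+C/R$. Let $R\to\infty$ and then $\eta\to0$. ∎

## 6. When collapse occurs

### 6.1 Examples

For a standard normal feature, $\gamma_j(t)$ is centered normal with variance $\sigma(t)^2=1-2t(1-t)$. Uniformly in $0\le a\le1$,

$$
\mathbb E\chi_a(\gamma_j(t))=\frac{\Phi(a)-\Phi(a/\sigma(t))}{\sqrt{\Phi(a)(1-\Phi(a))}}\;\asymp\;-a\,t(1-t), \tag{10}
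$$

and the second derivative in $t$ is $O(a)$. Here $\asymp$ means equality up to positive absolute factors.

In model (2), the first half of the features has no drift, while $\kappa\asymp\Lambda\asymp\varepsilon\sqrt N$. Theorem 6 gives (3). If we split the second sum into a fixed number of equal parts and weight them by real numbers summing to one, those numbers become their shares. So the shares can be arbitrary, and even negative.

Strong drift does not require special leaf values. Let $g_1,\dots,g_r$ be centered submodels on one block of features, satisfying the first two conditions of Definition 4. For instance, they may be the centered leaf indicators of a tree. On $T$ independent copies of the block, put

$$
f=T^{-1/2}\sum_{b=1}^T\sum_{l=1}^r\alpha_l\,g_l(x^{(b)}).
$$

**Proposition 11 (Generic collapse).** *Suppose the drifts $d_l(t)=\mathbb Eg_l(\gamma(t))$ have no common zero in $(0,1)$, and that some $d_l'(0)$ is nonzero. Then, for almost every $\alpha\in\mathbb R^r$, we have $\kappa=c(\alpha)\sqrt T$ with $c(\alpha)>0$.*

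**Proof.** The drift is $\sqrt T\sum_l\alpha_ld_l$, so it suffices to show that its zeros are simple. At the endpoints this excludes only a hyperplane of $\alpha$. On the open set where $d_i\ne0$, a multiple zero forces $-\alpha_i$ to be a critical value of the $C^1$ function $\sum_{l\ne i}\alpha_ld_l/d_i$. By the theorems of Sard and Fubini, this excludes a null set. These open sets cover $(0,1)$. ∎

### 6.2 Bounded drift prevents collapse

**Theorem 12 (Converse).** *Fix $K$ and a link $F$. Consider a sequence of regular ensembles with $D=1$ and $w\to0$, in which each submodel reads features only from $B$ or only from $B^c$. Write $f=f_B+f_{B^c}$ accordingly, and assume that both parts have variance at least $1/K$ at $\gamma(t)$ for every $t$. If $\Lambda$ stays bounded, then*

$$
\liminf\ \inf_{\theta\in\mathbb R}\ \mathbb E|\Xi_B(F\circ f)-\theta\Delta|>0 .
$$

Together with Theorem 6, this gives a dichotomy. **Among such ensembles with $\Lambda=O(\kappa)$, collapse occurs if and only if $\kappa\to\infty$.**

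**Proof.** Constants may now depend on the bound for $\Lambda$. Replacing $(B,\theta)$ by $(B^c,1-\theta)$ leaves the error unchanged, so it suffices to consider $|\theta|\ge1/2$.

Let $\mathcal G$ be generated by the coordinates of $s,e$ read by $f_{B^c}$, and put

$$
Y(t)=f_{B^c}(\gamma(t))-m_{B^c}(t).
$$

Given $\mathcal G$, the margin $X(t)$ has mean $Y(t)+m(t)$ and variance at most $K$. Since $m$ is bounded, Lemma 8 gives $\mathbb E[\omega(X(t))\mid\mathcal G]\le C\omega(Y(t))$.

Repeat the decoupling step of Lemma 9 conditionally on $\mathcal G$, with $g=1$. Only submodels of $f_B$ contribute. For these, $\mathcal G\subseteq\mathcal F_b$, so $\mathbb E[S_b\mid\mathcal G]=0$. As $m_B'$ is bounded, both the decoupling error and the drift integral have conditional $L^1$ norm at most $C\int\omega(Y)\,dt$. Thus, for a constant $C_0$,

$$
\bigl|\mathbb E[\Xi_B(F\circ f)\mid\mathcal G]\bigr|\le C_0\int_0^1\omega(Y(t))\,dt .
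$$

By Lemma 8, there is an $R$ such that $\mathbb E[\Delta\mid\mathcal G]\ge1/2$ whenever $Y(0)<-R$ and $Y(1)>R$. Define the open set

$$
O=\Bigl\{(y_0,y_1,y)\in\mathbb R^2\times L^2[0,1]:\ y_0<-R,\ \ y_1>R,\ \ C_0\!\int_0^1\omega(y)\,dt<\tfrac18\Bigr\},
$$

and write $\mathbf Y=(Y(0),Y(1),Y)$. On $\{\mathbf Y\in O\}$, the conditional mean of $\Xi_B(F\circ f)-\theta\Delta$ has absolute value at least $1/8$. It remains to show that $\liminf\mathbb P(\mathbf Y\in O)>0$.

We have $\mathbb EY(t)^2\le K$ and, as in (5), $\mathbb E(Y(t)-Y(u))^2\le C|t-u|$. So $Y$ is bounded in mean square in the Sobolev space $H^{1/4}[0,1]$, which embeds compactly in $L^2$. The laws of $\mathbf Y$ are therefore tight.

Let $\mathbf G=(G_0,G_1,G)$ be any subsequential limit. Every continuous linear functional of $\mathbf Y$ is a sum of independent centered terms of size $O(w)$ with bounded total variance. By Lindeberg's theorem, $\mathbf G$ is centered Gaussian, and $G_0,G_1$ are independent and nondegenerate.

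The same theorem and the lower bound on the variance give $\limsup\mathbb E\omega(\lambda Y(t))\le C/\lambda$ for each $t$ and $\lambda>0$. Hence $\mathbb E\int\omega(\lambda G)\,dt\le C/\lambda$, and so $\mathbb P(\lambda\mathbf G\in O)\to1/4$ as $\lambda\to\infty$.

The support of a centered Gaussian measure on a separable Hilbert space is a closed linear subspace (Bogachev, 1998, Section 3.6). Thus $\mathbf G$ and $\lambda\mathbf G$ have the same support, and $\mathbb P(\mathbf G\in O)>0$. Since $O$ is open, the portmanteau theorem rules out any subsequence along which $\mathbb P(\mathbf Y\in O)\to0$. ∎

### 6.3 The rate is optimal

**Theorem 13 (Sharpness).** *Take $n=2N$ independent standard normal features and $f=n^{-1/2}\sum_j\chi_a(x_j)$, with $0\le a\le1$. Let $F=\Phi$ and $B=\{1,\dots,N\}$. Then $\kappa\asymp\Lambda\asymp a\sqrt n$, and uniformly in $a$ and $n$,*

$$
\inf_\theta\ \mathbb E|\Xi_B(F\circ f)-\theta\Delta|\;\asymp\;(1+\kappa)^{-1/2}.
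$$

**Proof.** The first claim follows from (10). The upper bound follows from Theorem 6 when $\kappa\ge1$, and from Lemma 9 when $\kappa<1$.

For the lower bound, put $r_j=\Xi_j(F\circ f)$. Exchanging features $j$ and $j+N$ in both applicants preserves their law and the path $X$, and it exchanges $r_j$ with $r_{j+N}$. Making all these exchanges at once gives the first inequality below. Making them independently at random, and applying Khintchine's inequality, gives the second:

$$
\mathbb E|\Xi_B(F\circ f)-\theta\Delta|
\ge\tfrac12\,\mathbb E\Bigl|\sum_{j\le N}(r_j-r_{j+N})\Bigr|
\ge c\,\mathbb E\Bigl(\sum_{j\le N}(r_j-r_{j+N})^2\Bigr)^{1/2}.
$$

Here and below, $c>0$ is an absolute constant.

Put $\delta=1/(1+\kappa)$. Let $M$ count the $j\le N$ such that feature $j$ crosses $a$ at a time $u_j\le\delta$, feature $j+N$ never crosses $a$, and $|X(u_j\pm)|\le R$.

The crossing time has density equal to $\mathbb E[|v_j|\mid\gamma_j(t)=a]$ times the density of $\gamma_j(t)$ at $a$. This is continuous and positive for $(t,a)\in[0,1]^2$, so the first condition has probability $\asymp\delta$. The second is independent of it and has probability at least $1/2$. Given these two features, the other terms of $X(u_j)$ have mean $O(\kappa\delta)=O(1)$ and variance at most one. For a large absolute $R$, Chebyshev's inequality therefore gives $\mathbb EM\ge cn\delta$.

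On the other hand, $M$ is at most the binomial count of the first condition. Since $n\delta\ge c$, this gives $\mathbb EM^2\le C(n\delta)^2$. By Hölder's inequality,

$$
\mathbb E\sqrt M\ge(\mathbb EM)^{3/2}(\mathbb EM^2)^{-1/2}\ge c\sqrt{n\delta}.
$$

Each counted $j$ has $r_{j+N}=0$ and $|r_j|\ge c/\sqrt n$. The error is thus at least $c\sqrt\delta$. ∎

## 7. Discussion

### 7.1 Comparison with Shapley values, and a repair

Rank space alone does not force collapse. Baseline Shapley (Sundararajan and Najmi, 2020) changes the coordinates from $s$ to $e$ one at a time and averages the resulting credits over all orders. With independent features, each intermediate point has the law of a real applicant.

GIG can be given the same property. Leśniak et al. (2018), working on generative models, observed that linear interpolation preserves the Cauchy law and proposed interpolating in Cauchy coordinates. Replace each feature, and each of its thresholds, by $\tan(\pi(u-\frac12))$, where $u$ is its quantile level. This leaves the predictions of a tree ensemble almost surely unchanged.

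**Proposition 14.** *Let the features be independent and let $g$ be piecewise constant, for example a tree ensemble followed by any link. Let $\Psi$ be either Baseline Shapley or GIG in Cauchy coordinates. Write $g_B=\mathbb E[g(x)\mid x_B]$ and $\Delta_B=g_B(e_B)-g_B(s_B)$. Then*

$$
\mathbb E[\Psi_B(g)\mid s_B,e_B]=\Delta_B .
$$

*Consequently, for every $\theta$,*

$$
\mathbb E\bigl|\Psi_B(g)-\theta\,(g(e)-g(s))\bigr|\ge\tfrac12\min\bigl(\mathbb E|\Delta_B|,\ \mathbb E|\Delta_{B^c}|\bigr).
$$

**Proof.** By linearity, take $g=g_1(x_B)g_2(x_{B^c})$. Under either rule, the credit of $B$ is a sum of increments of $g_1$, each multiplied by $g_2$ at an intermediate point. Given $s_B,e_B$, and the order in the Shapley case, the $B^c$ coordinates of that point have the population law. The conditional expectation therefore telescopes to $(g_1(e_B)-g_1(s_B))\,\mathbb Eg_2$.

For the last claim, the error has conditional mean $(1-\theta)\Delta_B$ given $(s_B,e_B)$, and $-\theta\Delta_{B^c}$ given $(s_{B^c},e_{B^c})$. One of $|\theta|$ and $|1-\theta|$ is at least $1/2$. ∎

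In model (2), both rules give the first half of the features, in conditional mean, the whole rank difference up to $O(\varepsilon)$ in $L^1$. GIG in the original coordinates gives it almost nothing.

### 7.2 Comparison with earlier work

Ward et al. (2020) show that GIG and Baseline Shapley agree on additive functions with bilinear interactions. They favor the straight line on the ground that it usually stays closer to the data. Feng et al. (2022) find only moderate differences between IG and Baseline Shapley in their simulations. Theorem 6 and Proposition 14 identify a regime in which the straight line is the path that leaves the data, and the two methods disagree completely.

Miglani et al. (2020) study saturation of IG empirically and note that a softmax output reweights the path. The atypical nature of linear interpolants in high dimension is also known; see Leśniak et al. (2018) and the references there. We know of no earlier result showing that these effects together make explanations independent of the instance, or identifying the shares, the rate or the threshold.

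Two proof devices are borrowed. Omitting dependency neighborhoods, as in Lemma 9, is standard in Stein's method (Chen and Shao, 2004). Proposition 11 is a form of the argument of Bulinskaya (1961).

### 7.3 Scope of the results

Our hypotheses exclude features with atoms, and populations in which one latent factor makes all features dependent. Collapse also requires the biases of the submodels to accumulate. If they cancel, Theorem 12 may apply instead. We have not optimized the constants or run experiments, and we make no claim about any deployed model. The drift can be estimated directly, by averaging the margin at interpolated pairs of applicants.

## 8. Summary

We determined the rank-space GIG explanation of a regular ensemble with strong drift. To first order, it is the rank difference multiplied by a fixed vector of group shares. When $\Lambda=O(\kappa)$, the error is $O(\kappa^{-1/2})$, and this rate cannot be improved. For nondegenerate sums of independent submodels, unbounded drift is also necessary. For trees on independent features, passing to Cauchy coordinates prevents the collapse without changing the model's predictions.
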